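\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\bs}{\boldsymbol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of convergence for decision tree-based estimation of distribution overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johno and Nakamoto showed that their decision tree estimators of the crossover points and the overlap of two densities converge completely. Both results are derived here, under the original assumptions, from one estimate on a fixed finite partition. No uniform law of large numbers or compactness argument is needed, and the only probabilistic input is a binomial tail bound.
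\end{abstract}

\section{Introduction}
\label{sec:intro}
The overlap coefficient (OVL) compares two distributions through the area that lies below both of their densities. Johno and Nakamoto \cite{jn} estimate it by cutting the line at $n$ points so as to misclassify as few observations as possible, where $n$ is the number of times the weighted densities cross. Their main result \cite[Theorems 4.5 and 4.6]{jn} says that the cuts converge completely to the crossover points, and the error rate to the OVL. The rule with one cut goes back to Stoller \cite{stoller}, and the criterion with several cuts is closely related to the $\mathcal{A}_k$-distance (see \cite{dkn}).

The proof in \cite{jn} has five stages. It obtains uniform convergence of the criterion from the Glivenko--Cantelli theorem, finds best splits with fewer than $n$ cuts by a case analysis, uses these to confine good splits to a compact set, proves a convergence lemma for maximizers, and finally passes from the cuts to the OVL. The two-sample version in \cite[Section 6]{kjn23} follows the same plan. The metric inequalities in \cite[Section 5.1]{kjn24} offer a quicker route to the limit of the two-sample OVL statistic, but that route still needs the Glivenko--Cantelli theorem and does not locate the cuts. The textbook method for locating them \cite[Theorem 5.7]{vdv} requires both uniform convergence and a well-separated optimum.

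We replace these stages with one observation: $n$ cuts meet at most $n$ members of a fixed partition, and discarding those members cannot increase the number of errors. A partition into small intervals then gives the convergence of the OVL estimator. A partition that keeps a neighborhood of one crossover point in one piece shows that this neighborhood must be cut. Reduction to a finite partition is a classical device, used to prove the Glivenko--Cantelli theorem and its bracketing extensions \cite{blum,dehardt}, and one-sided bounds appear in Wald's consistency proof \cite{wald}. The simplification comes from applying the device directly to the error count.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:anal} proves what is needed about the densities. The estimators and the two theorems are stated in Section~\ref{sec:numer}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the convergence proofs, which assume no result of \cite{jn}.

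\section{Preliminaries}
\label{sec:prelim}
Fix continuous probability densities $f_1,f_2$ on $\R$ and weights $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$. Let $P$ be the distribution on $\R\times\{1,2\}$ given by
\[
P(X\in B,Y=j)=\int_B\pi_jf_j\qquad(B\subset\R\text{ Borel};\ j=1,2),
\]
where integrals are taken with respect to Lebesgue measure. Put
\[
f=\min\{\pi_1f_1,\pi_2f_2\},\qquad g=\pi_1f_1-\pi_2f_2,\qquad
\rho=\rho(\pi_1f_1,\pi_2f_2)=\int_\R f.
\]
The number $\rho$ is the OVL to be estimated.

\begin{definition}
A zero of $g$ is a \emph{coincidence point}. It is a \emph{crossover point} if $g$ takes both positive and negative values in each of its neighborhoods.
\end{definition}

As in \cite{jn}, we assume that there are finitely many coincidence points, and that the number $n$ of crossover points is known and positive. We list the crossover points as $c_1<\cdots<c_n$ and write $\bs c=(c_1,\ldots,c_n)$.

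\begin{definition}
Let $\R^n_\le=\{\bs v\in\R^n\mid v_1\le\cdots\le v_n\}$. The coordinates of $\bs v\in\R^n_\le$ are its \emph{cuts}. The \emph{split} $S_{\bs v}$ is the collection of \emph{cells}
\[
S_{\bs v,k}=\{x\in\R\mid v_{k-1}<x\le v_k\}\qquad(k=1,\ldots,n+1),
\]
where $v_0=-\infty$ and $v_{n+1}=\infty$.
\end{definition}

Two points $x<y$ lie in different cells exactly when $x\le v_p<y$ for some $p$. In particular, an interval that contains no cut lies within one cell.

\section{Analytical framework}
\label{sec:anal}
For a Borel set $B\subset\R$, define
\[
\mu(B)=\min_j P(X\in B,Y=j),\qquad e(B)=\mu(B)-\int_B f.
\]
Thus $e(B)$ is the additional error caused by giving all of $B$ the same label. The next proposition recasts the elementary part of \cite[Section 3]{jn}.

\begin{proposition}\label{prop:excess}
The following hold.
\begin{itemize}
\item[\rm(a)] $e(B)\ge0$ for every Borel set $B$.
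\item[\rm(b)] $e(U)>0$ for every open interval $U$ containing a crossover point.
\item[\rm(c)] $\sum_{k=1}^{n+1}\mu(S_{\bs c,k})=\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $g^\pm=\max\{\pm g,0\}$. Since $\pi_1f_1=f+g^+$ and $\pi_2f_2=f+g^-$,
\[
e(B)=\min\left\{\int_Bg^+,\ \int_Bg^-\right\}.
\]
This gives (a), and it gives (b) because $g$ is continuous and takes both signs on $U$.

For (c), it suffices to show that $g$ does not take both signs on a cell of $S_{\bs c}$, for then $e$ vanishes on every cell. Suppose that $a<b$ lie in one cell and, say, $g(a)>0>g(b)$. Then $x=\sup\{t\in[a,b]\mid g(t)>0\}$ lies in $(a,b)$. It is a limit of points where $g>0$, and $g<0$ at all but finitely many points of $(x,b]$. Hence $x$ is a crossover point separating $a$ from $b$, a contradiction.
\end{proof}

\section{Numerical framework}
\label{sec:numer}
Let $(X_1,Y_1),\ldots,(X_N,Y_N)$ be independent observations with distribution $P$, defined on a probability space $(\Omega,\mathcal F,\PP)$. We take $N\ge2$, since the first term of a sequence does not affect its convergence.

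\begin{definition}
For a Borel set $B\subset\R$ and $\bs v\in\R^n_\le$, let
\begin{gather*}
\wh P_N(X\in B,Y=j)=\#\{i\mid X_i\in B,\ Y_i=j\}/N,\\
\wh\mu_N(B)=\min_j\wh P_N(X\in B,Y=j),\qquad
\wh\rho_{\bs v,N}=\sum_{k=1}^{n+1}\wh\mu_N(S_{\bs v,k}).
\end{gather*}
Arrange $X_1,\ldots,X_N$ as $X_{N:1}\le\cdots\le X_{N:N}$, form the midpoints $Z_i=(X_{N:i}+X_{N:i+1})/2$, and put
\[
\wh\R^n_N=\{(Z_{i_1},\ldots,Z_{i_n})\mid 1\le i_1\le\cdots\le i_n\le N-1\}.
\]
Let $\wh{\bs v}_N$ be any minimizer of $\wh\rho_{\bs v,N}$ over $\wh\R^n_N$, and write $\wh\rho_N=\wh\rho_{\wh{\bs v}_N,N}$ for the minimum.
\end{definition}

\begin{remark}
These are the estimators of \cite{jn}. There, the impurity of a set $B$ is the fraction of its observations that carry the minority label, or $0$ if it has no observations. Weighting this by the fraction of the sample that falls in $B$ gives $\wh\mu_N(B)$. The goodness of $S_{\bs v}$, defined as the decrease in weighted impurity, therefore equals $\wh\mu_N(\R)-\wh\rho_{\bs v,N}$. Maximizing it is the same as minimizing $\wh\rho_{\bs v,N}$, as is also noted in \cite[Lemma A.20]{jn}.
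\end{remark}

\begin{definition}
(See \cite{hsu}.) A sequence of random vectors $\xi_N$ \emph{converges completely} to $\xi$ if $\sum_N\PP(\|\xi_N-\xi\|>\epsilon)<\infty$ for each $\epsilon>0$, where $\|\cdot\|$ is the Euclidean norm.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.5]{jn}}]\label{thm:v}
The sequence $\{\wh{\bs v}_N\}$ converges completely to the vector $\bs c$ of crossover points.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.6]{jn}}]\label{thm:rho}
The sequence $\{\wh\rho_N\}$ converges completely to the overlap $\rho$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}. They hold however ties between minimizers are broken; Appendix~\ref{app:meas} deals with measurability.

\section{Conclusion}
\label{sec:conclusion}
The convergence of both estimators follows from the convergence of the empirical frequencies of finitely many fixed intervals. The argument never studies the population criterion as a function of the cuts, and neither theorem is used to prove the other. Two limitations should be noted:
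\begin{enumerate}
\item The proof gives exponentially small error probabilities for each fixed $\epsilon$, but its constants are crude. It is not designed to give sharp rates when $\epsilon$ decreases with $N$.
\item As in \cite{jn}, the number of crossover points is taken as known. Its estimation is not addressed.
\end{enumerate}

\appendix
\section{Additional proofs}
\label{app:proofs}
We begin with two deterministic lemmas. The second is implicit in the proof of \cite[Theorem A.17]{jn}.

\begin{lemma}\label{lem:super}
Let $\bs v\in\R^n_\le$, and let $\mathcal B$ be a finite family of disjoint Borel sets, each lying within a cell of $S_{\bs v}$. Then $\sum_{B\in\mathcal B}\wh\mu_N(B)\le\wh\rho_{\bs v,N}$.
\end{lemma}

\begin{proof}
For each cell $S$ and each label $j$,
\[
\sum_{B\in\mathcal B,\,B\subset S}\wh\mu_N(B)
\le\sum_{B\in\mathcal B,\,B\subset S}\wh P_N(X\in B,Y=j)
\le\wh P_N(X\in S,Y=j).
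\]
Minimize over $j$ and sum over the cells.
\end{proof}

\begin{lemma}\label{lem:mid}
For every sample, $\wh\rho_N\le\wh\rho_{\bs c,N}$.
\end{lemma}

\begin{proof}
Put $z_p=Z_i$ if $X_{N:i}\le c_p<X_{N:i+1}$, put $z_p=Z_1$ if $c_p<X_{N:1}$, and put $z_p=Z_{N-1}$ if $c_p\ge X_{N:N}$. Then $\bs z=(z_1,\ldots,z_n)\in\wh\R^n_N$, and any two observations separated by $c_p$ are also separated by $z_p$. So each set $B_k=S_{\bs z,k}\cap\{X_1,\ldots,X_N\}$ lies within a cell of $S_{\bs c}$. By Lemma~\ref{lem:super}, $\wh\rho_N\le\wh\rho_{\bs z,N}=\sum_k\wh\mu_N(B_k)\le\wh\rho_{\bs c,N}$.
\end{proof}

The only result we quote is Hoeffding's inequality \cite[Theorem 1]{hoeffding}: if $M$ is binomial with parameters $N$ and $q$, then
\begin{equation}\label{eq:binom}
\PP(|M/N-q|>t)\le2\exp(-2Nt^2)\qquad(t>0).
\end{equation}
Only summability in $N$ matters, so the bound $3/(N^2t^4)$, which follows from Markov's inequality and $\mathbb E[(M-Nq)^4]\le3N^2$, would serve equally well.

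\begin{proposition}\label{prop:key}
Let $U$ be a bounded open interval or the empty set, and let $\eta>0$. There are events $E_N$ with $\sum_N\PP(E_N)<\infty$ such that, outside $E_N$,
\begin{itemize}
\item[\rm(a)] $\wh\rho_N\le\rho+\eta$,
\item[\rm(b)] $\wh\rho_N\ge\rho+e(U)-2\eta$ if $U$ contains no cut of $\wh{\bs v}_N$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $x\mapsto\int_{-\infty}^xf$ is continuous, nondecreasing and bounded. Hence we can fix a finite partition $\mathcal T$ of $\R$ that consists of $U$ and of intervals $T$ with $\int_Tf\le\eta/n$. Let $E_N$ be the event that
\[
\sum_{B\in\mathcal T\cup S_{\bs c}}|\wh\mu_N(B)-\mu(B)|>\eta.
\]
The sum runs over $r$ sets, say, which depend neither on the sample nor on $N$. On $E_N$, at least one of the $2r$ frequencies $\wh P_N(X\in B,Y=j)$ differs from its mean by more than $\eta/r$. By \eqref{eq:binom}, $\PP(E_N)\le4r\exp(-2N\eta^2/r^2)$, which is summable.

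Suppose that $E_N$ does not occur. Lemma~\ref{lem:mid} and Proposition~\ref{prop:excess}(c) give $\wh\rho_N\le\wh\rho_{\bs c,N}\le\rho+\eta$, which is (a).

For (b), let $\mathcal T'$ consist of the members of $\mathcal T$ that contain no cut of $\wh{\bs v}_N$. Each of them lies within a cell of $S_{\wh{\bs v}_N}$. We have kept $U$ and discarded at most $n$ other members, so $\sum_{T\in\mathcal T'}\int_Tf\ge\rho-\eta$. By Lemma~\ref{lem:super} and Proposition~\ref{prop:excess}(a),
\[
\wh\rho_N\ \ge\ \sum_{T\in\mathcal T'}\wh\mu_N(T)
\ \ge\ \sum_{T\in\mathcal T'}\left(\int_Tf+e(T)\right)-\eta
\ \ge\ \rho+e(U)-2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:v}]
Given $\epsilon>0$, choose $0<\delta\le\epsilon/\sqrt n$ so small that the intervals $U_p=(c_p-\delta,c_p+\delta)$ $(p=1,\ldots,n)$ are disjoint. For each $p$, apply Proposition~\ref{prop:key} with $U=U_p$ and $\eta=e(U_p)/4$, which is positive by Proposition~\ref{prop:excess}(b). The inequalities in (a) and (b) become $\wh\rho_N\le\rho+\eta$ and $\wh\rho_N\ge\rho+2\eta$, and cannot both hold. So, outside the union of the $n$ exceptional events, every $U_p$ contains a cut of $\wh{\bs v}_N$. There are only $n$ cuts and they are ordered, so the $p$th cut lies in $U_p$, and $\|\wh{\bs v}_N-\bs c\|<\sqrt n\,\delta\le\epsilon$. The probabilities of these unions are summable in $N$.
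\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Given $\epsilon>0$, apply Proposition~\ref{prop:key} with $U=\emptyset$ and $\eta=\epsilon/2$. Then $|\wh\rho_N-\rho|\le\epsilon$ outside $E_N$.
\end{proof}

\section{Measurability of the estimators}
\label{app:meas}
For fixed indices $i_1\le\cdots\le i_n$, the value of $\wh\rho_{\bs v,N}$ at $\bs v=(Z_{i_1},\ldots,Z_{i_n})$ is determined by the labels and the finitely many events $\{X_l\le Z_i\}$, so it is measurable. Hence the minimum $\wh\rho_N$ is measurable. So is $\wh{\bs v}_N$ if, for example, the lexicographically first minimizing indices are chosen.

The events $E_N$ in Proposition~\ref{prop:key} do not depend on the choice of minimizer. For an arbitrary choice, measurable or not, our proof therefore covers the sets $\{\|\wh{\bs v}_N-\bs c\|>\epsilon\}$ by events with summable probabilities. This is the meaning that \cite[Appendix B]{jn} gives to complete convergence in the nonmeasurable case.

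\end{document}
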